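# Sharp Convergence Times of Product-Rule Simulated Annealing on Random Linear Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective simulated annealing with the product acceptance rule is known to converge asymptotically to the Pareto optimal set. This paper determines how long that takes for a fixed number $d\ge2$ of random linear objectives on $l$ bits, with one-bit moves and a uniform start. Under the best schedule chosen independently of the problem, making the current state Pareto optimal with high probability takes $\exp((\kappa+o(1))\,l/\ln l)$ steps. Finding a Pareto optimal point for an elite set takes $\exp((\gamma+o(1))\sqrt l)$ steps, and no schedule fixed before the run does better, even if it is tuned to the problem. For two objectives with coefficients uniform on $[-1,1]$, the constants are $\kappa=\pi^2/(6\sqrt3)$ and $\gamma=\pi/\sqrt{12}$. The sum rule, which has the same stationary distribution, needs $O(l\ln l)$ steps.

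## 1 Introduction

When several objectives are optimized together, a move often improves some of them and worsens others. Simulated annealing (SA) must then decide how to weigh the gains against the losses. The *sum rule* adds all the changes and applies one Metropolis test. The *product rule* of Serafini [14] applies a separate test to each objective.

Villalobos-Arias, Coello Coello and Hernández-Lerma [15, 16] proved that the two rules have the same stationary distribution, and that it concentrates on Pareto optimal points as the temperature tends to zero. In [15] they adopt the product rule, show that elitism makes two other metaheuristics converge, and propose convergence bounds as future work.

We show that for the product rule no polynomial bound is possible, even on typical unconstrained linear problems, where a Pareto optimal point can be computed in linear time. Our problems have i.i.d. coefficients with a continuous positive density on $[-1,1]$. The algorithm flips one bit at a time, starts uniformly, and follows a schedule fixed before the run. The table gives the logarithm of the optimal number of steps, up to a factor $1+o(1)$.

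| Goal | Schedules allowed | Logarithm of the time |
|---|---|---|
| The current state is Pareto optimal | independent of the problem | $\kappa\, l/\ln l$ |
| Some visited state is Pareto optimal | all | $\gamma\sqrt l$ |
| Some visited state is Pareto optimal | non-increasing temperature | $\gamma_0\sqrt l$ |

We give formulas for the three constants. The last row is attained at a constant temperature, and $\gamma<\gamma_0$ for natural coefficient distributions.

The classical theory of cooling schedules [7, 4] fixes the problem and lets time tend to infinity. Lower bounds that grow with the problem size are known for single-objective problems such as maximum independent set [5]. Zheng et al. [17] analyze population-based multiobjective Metropolis algorithms on a benchmark function. The product rule also appears as the factorized Metropolis filter [12] and as delayed acceptance [1], where factorization is known to be able to slow a chain down. We know of no earlier analysis of its optimal running time on multiobjective problems of growing size.

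We use several earlier ideas. The product rule turns the bits into two-level systems with random barriers, for which Huse and Fisher [8] predicted a residual energy of order $(\ln T)^{-2}$ after cooling for time $T$. The scale $(\ln l)^2/l$ at which Pareto optimality sets in is that of the integrality gap of random knapsack problems [10, 6]. Our Lemmas 3 and 4 follow the counting and subset-sum approach of [10, 6, 11, 3], keeping track of the constant. Boese and Kahng [2] observed on small instances that optimal schedules for the best visited state need not be monotone.

Section 2 describes the problems and Section 3 the algorithm. Section 4 collects the probabilistic tools. The theorems and their proofs are in Section 5, and Section 6 closes with open questions.

## 2 The Multiobjective Optimization Problem

Fix $d\ge2$ and put $D=d-1$ and $\lambda=\ln l$. We minimize

$$F(x)=(f_1(x),\dots,f_d(x))=\sum_{i=1}^l x_ia_i,\qquad x\in\{0,1\}^l .$$

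The $ld$ coordinates of $a_1,\dots,a_l\in\mathbb R^d$ are independent. They have a common density $\varphi$ that is continuous and positive on $[-1,1]$ and zero elsewhere. All limits are taken as $l\to\infty$, and *w.h.p.* means with probability tending to 1.

**Definition 1:** A point $x'$ *dominates* $x$ if $f_j(x')\le f_j(x)$ for all $j$ and $F(x')\ne F(x)$. The *Pareto optimal set* $\mathcal P^*$ consists of the points that are not dominated.

**Proposition 1:** W.h.p. $|\mathcal P^*|\le l^{2d}$.

*Proof.* Moitra and O'Donnell [13] consider $D$ linear objectives on $\{0,1\}^l$ with independent coefficients in $[-1,1]$ whose densities are at most $\phi$, together with one fixed objective taking distinct values. They prove that $\mathbb E|\mathcal P^*|\le2(4\phi D)^{D(D+1)/2}l^{2D}$. Condition on $f_d$ and apply Markov's inequality. ■

Let $x^*\in\mathcal P^*$ be the almost surely unique minimizer of $f_1+\dots+f_d$. Let $v_i$ be the one of $\pm a_i$ whose coordinates have positive sum. If $y$ is the set of positions in which $x$ differs from $x^*$, then

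$$F(x)=F(x^*)+\sum_{i\in y}v_i .$$

We define the *gap* and the *barrier* of bit $i$ by

$$s_i=\sum_{j=1}^d v_{ij},\qquad b_i=\sum_{j=1}^d(-v_{ij})^+ .$$

Since $b_i$ is the smaller of the total positive and total negative parts of $a_i$, we have $0\le b_i\le B:=\lfloor d/2\rfloor$. Let $t_i\in\mathbb R^D$ consist of the first $D$ coordinates of $v_i$. We write $s(y)=\sum_{i\in y}s_i$ and $t(y)=\sum_{i\in y}t_i$.

The pair $(t_i,s_i)$ has density

$$\psi(t,s)=\prod_j\varphi(v_j)+\prod_j\varphi(-v_j),\qquad v=\Big(t,\;s-\sum_{j\le D}t_j\Big),\quad s\ge0 .$$

Put $h=1/(4d)$. The form of $\psi$ gives a constant $C$ with the following property.

**(P)** Given $s_i=s\le1/2$, the density of $t_i$ is at most $C$ everywhere and at least $1/C$ on $[-2h,2h]^D$. Each coordinate of $t_i$ has conditional mean $s/d$.

Write $b(t,s)$ for the barrier as a function of $(t,s)$. Let $\nu$ be the image of the measure $\psi(t,0)\,dt$ under $t\mapsto b(t,0)$. This map is a norm, and its maximum on the convex body $\{\psi(\cdot,0)>0\}$ is $B$. Hence $\nu$ is finite, has no atoms, and gives positive mass to every nondegenerate subinterval of $[0,B]$. We put $\mu_j=\int b^j\,d\nu(b)$.

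Finally, let $q(u)=1/(1+e^u)$ and

$$\zeta=\frac{\pi^2}{12}=\int_0^\infty\ln(1+e^{-u})\,du=\int_0^\infty u\,q(u)\,du .$$

## 3 Algorithms

### 3.1 The Simulated Annealing Algorithm

We use SA [9] in the form given in [15]. A *schedule* is a deterministic sequence of temperatures $c_k>0$, $k\ge1$, which may depend on $l$. We write $\beta_k=1/c_k$, and call the schedule *monotone* if $c_k$ is non-increasing. The initial state $X_0$ is uniform and independent of $F$.

**The generation probability.** At step $k$ a candidate $x'$ is obtained from $x=X_{k-1}$ by flipping one uniformly chosen bit.

**The acceptance probability.** The product rule accepts $x'$ with probability

$$\exp\Big(-\beta_k\sum_{j=1}^d\big(f_j(x')-f_j(x)\big)^+\Big). \tag{1}$$

This is rule (10) of [15]. The sum rule, which is rule (9) there with unit weights, takes the positive part after summing. It solves our problems quickly.

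**Proposition 2:** With the sum rule and $c_k=l^{-3}$, w.h.p. $X_T=x^*$ for $T=\lceil2l\ln l\rceil$.

*Proof.* W.h.p. all gaps exceed $l^{-2}$. A flip away from $x^*$ is then accepted with probability at most $e^{-l}$, whereas a flip towards $x^*$ is always accepted. W.h.p. every bit is proposed by time $T$. ■

From now on we consider only the product rule.

**The transition probability.** Let $Y_k$ be the set of positions in which $X_k$ differs from $x^*$. By (1), at step $k$,

$$i\text{ leaves }Y\text{ with probability }\frac{e^{-\beta_kb_i}}l,\qquad i\text{ enters }Y\text{ with probability }\frac{e^{-\beta_k(b_i+s_i)}}l, \tag{2}$$

according as $i\in Y_{k-1}$ or not. We write $\mathbb P_F$ for probability given $F$. The symbol $\mathbb P$ also averages over $F$.

### 3.2 Using Elitism

An *elite set* stores some of the visited points and does not affect the chain. Whatever its size and update rule, it contains no Pareto optimal point before the time

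$$\tau=\min\{k:X_k\in\mathcal P^*\}.$$

Our lower bounds with elitism concern $\tau$. Our upper bounds concern the first visit to $x^*$. From that visit on, the elite set that keeps the visited point of least objective sum equals $\{x^*\}$.

## 4 Markov Chain Theory and a Limit Law

By (2), a single bit behaves as if, with probability

$$r_{i,k}=\big(e^{-\beta_kb_i}+e^{-\beta_k(b_i+s_i)}\big)/l\le2/l,$$

it were *refreshed* at step $k$. A refresh forgets the old value and puts $i$ in $Y_k$ with probability $q(\beta_ks_i)$.

**Lemma 1:** Let $l\ge4$ and $\rho_i(k)=\mathbb P_F(i\in Y_k)$. Then $\rho_i(0)=1/2$ and

$$\rho_i(k)=(1-r_{i,k})\rho_i(k-1)+r_{i,k}\,q(\beta_ks_i). \tag{3}$$

Given $F$, the indicators of $i\in Y_k$ and $j\in Y_k$, $i\ne j$, have covariance at most $1/l$ in absolute value. The covariance is nonpositive if the schedule is monotone.

*Proof.* Equation (3) follows from (2). Put $\Delta_i=\rho_i(k)-\rho_i(k-1)$. Only one bit changes in a step, so the covariance $V_k$ satisfies $V_0=0$ and

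$$V_k=(1-r_{i,k}-r_{j,k})V_{k-1}-\Delta_i\Delta_j .$$

Since $|\Delta_i\Delta_j|\le r_{i,k}r_{j,k}\le(r_{i,k}+r_{j,k})/l$, induction gives $|V_k|\le1/l$. For a monotone schedule, (3) gives $\rho_i(k-1)\ge q(\beta_ks_i)$. Thus $\Delta_i,\Delta_j\le0$, and $V_k\le0$ by induction. ■

Refreshes also describe several bits jointly. Let $I$ be a set of at most $l/2$ bits, so that $\sum_{i\in I}r_{i,k}\le1$. Take independent variables $R_k$ with $R_k=i$ with probability $r_{i,k}$ for $i\in I$, and $R_k=\infty$ otherwise. Refreshing bit $R_k$ at step $k$, and doing nothing if $R_k=\infty$, produces exactly the law of the chain restricted to $I$. This representation has two useful properties.

**(R1)** Given all the $R_m$, the bits of $I$ at time $k$ are independent. If bit $i$ has not been refreshed, or was last refreshed at an inverse temperature at most $\beta$, it takes any prescribed value with probability at most $(1+e^{-\beta s_i})^{-1}$.

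**(R2)** Step $k$ refreshes a bit with barrier at least $b$ with probability at most $e^{-\beta_kb}$.

Sums over the bits will be evaluated with the following law of large numbers.

**Lemma 2:** Let $n\to\infty$ with $n=o(l)$. Let $H(u,b)$ be measurable, continuous outside finitely many lines parallel to the axes, and $O(e^{-cu})$ for some $c>0$. Then, in probability,

$$\frac1n\sum_{i=1}^lH(ls_i/n,\,b_i)\longrightarrow\int_0^B\!\!\int_0^\infty H(u,b)\,du\,d\nu(b).$$

*Proof.* The mean of the left side is $\iint H(u,b(t,un/l))\,\psi(t,un/l)\,dt\,du$. As $\nu$ has no atoms, the integrand converges almost everywhere to $H(u,b(t,0))\psi(t,0)$, and dominated convergence applies. The same computation for $H^2$ shows that the variance is $O(1/n)$. ■

## 5 Main Results

### 5.1 Convergence Without Elitism

Define

$$\kappa=\frac{\pi^2\sqrt{\mu_0\mu_2}}{6(d-1)}.$$

**Theorem 1:** Let $0<\varepsilon<1$.

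(a) If the schedule and the time $k$ do not depend on $F$, and $k\le\exp((1-\varepsilon)\kappa\,l/\ln l)$, then $\mathbb P(X_k\in\mathcal P^*)\to0$.

(b) If $T=T(l)\ge\exp((1+\varepsilon)\kappa\,l/\ln l)$ and $c_k=T/(l^2k)$, then $\mathbb P(X_T\in\mathcal P^*)\to1$.

The schedule in (a) need not be monotone. Both parts rest on a comparison of the excess objective sum with the threshold

$$\sigma=\frac{D^2\lambda^2}{4\zeta\mu_0\,l}=\frac{\zeta\mu_2\,l}{(\kappa l/\lambda)^2}. \tag{4}$$

We need two lemmas about the problem itself. Let $K_M=\{i:s_i\le M\lambda/l\}$. By Lemma 2, $|K_M|/\lambda\to\mu_0M$ in probability.

**Lemma 3:** Let $0<\varepsilon<1$.

(a) W.h.p. at most $l^{D(1-\varepsilon/3)}$ sets $y$ satisfy $s(y)\le(1-\varepsilon)\sigma$.

(b) If $\alpha>0$ is small enough and $M$ is large enough, then w.h.p. at least $l^D$ sets $y\subset K_M\setminus K_\alpha$ satisfy $s(y)\le(1+\varepsilon)\sigma$.

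*Proof.* Fix $\xi>0$ and put $\beta=D\lambda/(2\xi\sigma)$. Lemma 2 with $n=\lambda$ gives, in probability,

$$\ln Z:=\sum_i\ln(1+e^{-\beta s_i})\sim\frac{\xi D\lambda}2,\qquad \bar s:=\sum_is_i\,q(\beta s_i)\sim\xi^2\sigma. \tag{5}$$

(a) Take $\xi=1$. The number of sets is at most $e^{\beta(1-\varepsilon)\sigma}Z=l^{D(1-\varepsilon/2)+o(1)}$.

(b) Take $\xi=1+\varepsilon/3$, so that $\xi^2<1+\varepsilon$ and $\beta\bar s+\ln Z\sim\xi D\lambda$. Now restrict both sums in (5) to $K_M\setminus K_\alpha$. This multiplies their asymptotic values by constants that tend to 1 as $\alpha\to0$ and $M\to\infty$.

Choose $y\subset K_M\setminus K_\alpha$ with probability $e^{-\beta s(y)}/Z$. Its elements are included independently, so $s(y)$ has mean $\bar s$ and variance $O(\lambda^3/l^2)=o(\sigma^2)$. For suitable $\alpha$ and $M$, at least half of the probability is therefore carried by sets that satisfy $s(y)\le(1+\varepsilon)\sigma$ and have individual probability at most $l^{-D(1+\varepsilon/4)}$. ■

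**Lemma 4:** For $0<\varepsilon<1$ there are $M,\delta>0$ such that the following holds w.h.p. For every $z\in\mathbb R^D$ with $\|z\|_2\le\delta\lambda$, some $y\subset K_M$ satisfies

$$s(y)\le(1+\varepsilon)\sigma\qquad\text{and}\qquad\|t(y)-z\|_\infty\le2/l .$$

*Proof.* Let $\mathcal Y$ be the family given by Lemma 3(b) for $\varepsilon/2$. Take $\alpha$ so small that w.h.p. $s(K_\alpha)\le\varepsilon\sigma/2$. The union of a member of $\mathcal Y$ with any subset of $K_\alpha$ then satisfies the bound on $s$.

Condition on all the gaps. The $t_i$, $i\in K_M$, are then independent and satisfy (P). Split $K_\alpha$ into four groups of size $\Omega(\lambda)$, whose vectors will be revealed in turn.

We use the following observation twice. Let $U\subset\mathbb R^D$ be a fixed bounded set of volume $|U|$, and consider $N\ge1/|U|$ distinct sets $y$ of unrevealed bits. For $y\ne y'$, the density of $t(y)-t(y')$ is at most $C$. Hence

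$$V:=\sum_{y,y'}\big|(U+t(y))\cap(U+t(y'))\big|\quad\text{satisfies}\quad\mathbb EV\le N|U|+CN^2|U|^2\le(1+C)N^2|U|^2 .$$

By the Cauchy–Schwarz inequality, any $N/2$ or more of the translates $U+t(y)$ cover a volume of at least $N^2|U|^2/(4V)$. For any sequence $\omega\to\infty$, this is at least $1/\omega$ w.h.p.

1. Apply the observation to $U=[0,1/l]^D$ and $\mathcal Y$. Each coordinate of each $t(y)$ has mean $o(1)$ and variance $O(\lambda)$. So w.h.p. at least half of the $y\in\mathcal Y$ have $\|t(y)\|_2\le\lambda^{2/3}$, and their translates cover a volume of at least $1/\lambda$. Some unit cube contains a part $U_1$ of this union with $|U_1|\ge\lambda^{-d}$.

2. Put $n=\lceil d\log_2\lambda\rceil$. Apply the observation to $U_1$ and all subsets of $n$ bits of the first group. W.h.p. the translates cover a volume of at least $1/n$, in a region of diameter $O(n)$. Some cube $Q=z_0+[-h,h]^D$ with $\|z_0\|_2=o(\lambda)$ contains a part $U_2$ of this union with $|U_2|\ge n^{-d-1}$.

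3. Let $U_3$ be the union of $U_2+t_i$ over the second group. For $z\in Q$ we have $z-U_2\subset[-2h,2h]^D$. By (P), the probability that $z\notin U_3$ is at most $(1-n^{-d-1}/C)^{\Omega(\lambda)}\le\lambda^{-2}$. Thus w.h.p. $|Q\setminus U_3|\le1/\lambda$.

4. W.h.p. $\Omega(\lambda)$ bits of the third group have $t_i\in[-h/2,h/2]^D$. Given which bits these are, their vectors are independent with bounded densities. A point $z$ of $Q'=z_0+[-h/2,h/2]^D$ has $z-t_i\in Q$, so it lies outside $U_3+t_i$ with probability $O(1/\lambda)$. It lies outside all these translates with probability $\lambda^{-\Omega(\lambda)}=o(l^{-D})$. Take a union bound over a $1/l$-net of $Q'$. W.h.p. every point of $Q'$ is then within sup-distance $2/l$ of some $t(y)$, where $y$ is a member of $\mathcal Y$ together with bits of the first three groups.

5. Put $\eta=h/(2\sqrt D)$ and let $e_1,\dots,e_D$ be the unit vectors. W.h.p. the fourth group contains $\Omega(\lambda)$ vectors within Euclidean distance $\eta/(4\sqrt D)$ of each point $\pm\eta e_j$. If $\|z'\|_2\ge h/2$, some coordinate satisfies $|z'_j|\ge\|z'\|_2/\sqrt D\ge\eta$. With the appropriate sign,
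$$\|z'\mp\eta e_j\|_2^2\le\|z'\|_2^2-\eta\|z'\|_2/\sqrt D\le\big(\|z'\|_2-\eta/(2\sqrt D)\big)^2 .$$
Subtracting one of the nearby vectors therefore lowers $\|z'\|_2$ by at least $\eta/(4\sqrt D)$. Start from $z'=z-z_0$. If $\delta$ is small, we reach $\|z'\|_2<h/2$ before any of the $2D$ supplies of vectors is exhausted.

Thus subtracting a subset sum of the fourth group brings $z$ into $Q'$, and step 4 finishes the proof. ■

**Proof of Theorem 1.**

(a) Put $L=(1-\varepsilon)\kappa l/\lambda$. By (3), $\rho_i(k)$ is a convex combination of $1/2$ and the numbers $q(\beta_ms_i)$, $m\le k$, in which step $m$ has weight at most $r_{i,m}$. The steps with $\beta_mb_i>L$ have total weight at most $2ke^{-L}/l\le2/l$. Hence

$$\rho_i(k)\ge q(Ls_i/b_i)-2/l,$$

where the first term is read as 0 if $b_i=0$.

By Lemma 2 and (4), $\sigma^{-1}\sum_{i\in K_M}s_i\,q(Ls_i/b_i)$ converges in probability to a constant. As $M\to\infty$, this constant tends to $(1-\varepsilon)^{-2}>1+2\varepsilon$. Fix $M$ so large that the constant exceeds $1+2\varepsilon$ and Lemma 4 applies.

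Let $W=Y_k\cap K_M$. By Lemma 1, the variance of $s(W)$ given $F$ is w.h.p. $O(\lambda^3/l^2)=o(\sigma^2)$. Therefore, w.h.p.,

$$s(W)\ge(1+2\varepsilon)\sigma .$$

By (2), the law of $Y_k$ depends on $F$ only through the pairs $(s_i,b_i)$. Given these pairs and $Y_k$, the $v_i$ are therefore independent, and each has exchangeable coordinates. Each coordinate of $t(W)$ then has mean $s(W)/d=o(1)$ and variance at most $|K_M|$. So w.h.p. $\|t(W)\|_2\le\lambda^{2/3}$.

Apply Lemma 4 to $z=t(W)-(2/l,\dots,2/l)$. It gives $y\subset K_M$ with

$$t(W)-t(y)\in[0,4/l]^D,\qquad s(W)-s(y)\ge\varepsilon\sigma .$$

Replacing $W$ by $y$ in $Y_k$ increases none of the first $D$ objectives, and lowers the last by at least $\varepsilon\sigma-4D/l>0$. Hence $X_k$ is dominated.

(b) Put $L=(1+\varepsilon)\kappa l/\lambda$ and fix $\delta>0$. Let $\beta^{(i)}=L/(b_i+\delta)$. For large $l$, at least $T/(2l^2)$ of the first $T$ steps have $\beta_k\in[\beta^{(i)},\beta^{(i)}+1]$. Each of these steps has

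$$r_{i,k}\ge l^{-1}\exp\big(-LB/(B+\delta)-B\big).$$

Since $T\ge e^L$, these probabilities sum to at least $l$. All later steps are colder, so (3) gives

$$\rho_i(T)\le q(\beta^{(i)}s_i)+e^{-l}.$$

By Lemma 2, the mean of $s(Y_T)$ given $F$ is w.h.p. at most $\big(\zeta\int(b+\delta)^2d\nu+o(1)\big)l/L^2$. By Lemmas 1 and 2, its variance is at most $\sum_is_i^2\rho_i(T)=O(\lambda^3/l^2)$. As $(1+\varepsilon)^{-2}<1-\varepsilon/2$, for small $\delta$ we obtain, w.h.p.,

$$s(Y_T)\le\sigma':=(1-\varepsilon/2)\sigma .$$

It remains to show that such a state is unlikely to be dominated. Condition on all the gaps and on the sequence of proposed bits. The pairs $(t_i,\mathbf 1\{i\in Y_T\})$ are then independent. Let $\bar\rho_i$ be the conditional probability that $i\in Y_T$.

The expected number of gaps below $\sigma'$ is $O(\lambda^2)$. So w.h.p. no $i\in Y_T$ has both $s_i\le\sigma'$ and $\bar\rho_i<\lambda^{-3}$. Now condition also on $Y_T$, and suppose that this event and $s(Y_T)\le\sigma'$ both hold. The $t_i$ remain independent. By (P) and Bayes' rule, those with $i\in Y_T$ have density at most $C\lambda^3$.

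If the point described by $y$ dominates $X_T$, then $s(y)<s(Y_T)\le\sigma'$ and $t(Y_T)-t(y)\in[0,\sigma']^D$. The first condition forces $Y_T\setminus y\ne\emptyset$. The second therefore has conditional probability at most $C\lambda^3(\sigma')^D=l^{-D+o(1)}$. By Lemma 3(a), w.h.p. there are at most $l^{D(1-\varepsilon/6)}$ candidates $y$, and they are determined by the gaps. A union bound proves (b). ■

### 5.2 Convergence Using Elitism

For a non-increasing function $\theta:[0,B]\to(0,\infty)$, define

$$\Phi(\theta)=\sup_{0\le b\le B}\Big\{b\,\theta(b)+\zeta\int_b^B\frac{d\nu(u)}{\theta(u)}\Big\}.$$

Let $\gamma$ be the infimum of $\Phi$ over all such functions, and $\gamma_0$ its infimum over constant functions. Proposition 3 below shows that $\gamma>0$.

One may think of $\theta(b)\sqrt l$ as the inverse temperature at which bits with barrier $b$ are sampled. The first term then measures the time needed to refresh them. The second measures the number of trials needed to get all bits with barrier at least $b$ right.

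**Theorem 2:** Let $0<\varepsilon<1$.

(a) W.h.p. $F$ is such that, simultaneously for all schedules,
$$\mathbb P_F\big(\tau\le e^{(1-\varepsilon)\gamma\sqrt l}\big)\le e^{-\Omega(\sqrt l)}.$$

(b) There is a schedule, not depending on $F$, under which w.h.p. the chain visits $x^*$ within $e^{(1+\varepsilon)\gamma\sqrt l}$ steps.

**Theorem 3:** Theorem 2 holds for monotone schedules with $\gamma_0$ in place of $\gamma$. In part (b), a constant temperature suffices.

The main difficulty is that a general schedule may reheat exponentially many times, in any pattern. The next lemma handles all schedules at once, and it holds for every linear $F$ with nonzero gaps.

**Lemma 5:** Let $I$ be a set of $n$ bits, $1\le n\le l/2$, numbered so that $b_1\ge\dots\ge b_n$. Put

$$\Gamma=\inf_{0\le\theta_1\le\dots\le\theta_n}\ \max_{i\le n}\Big\{b_i\theta_i+\sum_{j\le i}\ln\big(1+e^{-\theta_js_j}\big)\Big\}. \tag{6}$$

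For every schedule, every point $x$ and every integer $T\ge0$,

$$\mathbb P_F(X_k=x\text{ for some }k\le T)\le l^2(T+1)e^{-\Gamma}.$$

*Proof.* We use the refresh representation on $I$. At time $k$, consider the most recent refresh of each of the bits $1,\dots,i$. Let $\theta_i(k)$ be the largest of their inverse temperatures, or 0 if none of these bits has been refreshed. Then $\theta_1(k)\le\dots\le\theta_n(k)$.

Call $(i,k)$ *critical* if the $i$-th expression in (6), evaluated at this sequence, is at least $\Gamma$. Every $k$ belongs to a critical pair, and criticality depends only on the $R_m$. Given the $R_m$, property (R1) shows that, for a critical pair, $X_k$ agrees with $x$ on bits $1,\dots,i$ with probability at most

$$\prod_{j\le i}\big(1+e^{-\theta_j(k)s_j}\big)^{-1}\le e^{-\Gamma}e^{b_i\theta_i(k)}.$$

Neither these bits nor $\theta_1(k),\dots,\theta_i(k)$ change at step $k$ unless $R_k\le i$. It is therefore enough to consider critical pairs with $k=0$ or $R_k\le i$. The probability in the lemma is thus at most

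$$e^{-\Gamma}\sum_{i=1}^n\Big(1+\mathbb E\sum_{k=1}^T\mathbf 1\{R_k\le i\}\,e^{b_i\theta_i(k)}\Big). \tag{7}$$

Fix $i$. If $R_k\le i$, then $\theta_i(k)=\beta_m\ge\beta_k$, where $m\le k$ is the most recent refresh of some bit $j\le i$. We charge step $k$ to the pair $(j,m)$. The inner sum in (7) is then at most

$$\sum_{j\le i}\sum_{m=1}^T\mathbf 1\{R_m=j\}\,e^{\beta_mb_i}N_{j,m}, \tag{8}$$

where

$$N_{j,m}=1+\#\{k>m:\ \beta_k\le\beta_m,\ R_k\le i,\ R_{m+1},\dots,R_{k-1}\ne j\}.$$

If $\beta_k\le\beta_m$, then (R2) and $b_j\ge b_i$ give

$$\mathbb P_F(R_k\le i)\le e^{-\beta_kb_i}\le l\,e^{\beta_m(b_j-b_i)}\,\mathbb P_F(R_k=j).$$

The events that the first refresh of $j$ after time $m$ occurs at $k$ are disjoint. Summing over $k$ therefore gives

$$\mathbb EN_{j,m}\le1+l\,e^{\beta_m(b_j-b_i)}\le2l\,e^{\beta_m(b_j-b_i)}.$$

Also, $N_{j,m}$ is independent of $R_m$, and $\mathbb P_F(R_m=j)\le2e^{-\beta_mb_j}/l$. The exponentials cancel, so each term of (8) has expectation at most 4. Hence (7) is at most $e^{-\Gamma}n(1+4nT)\le l^2(T+1)e^{-\Gamma}$. ■

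**Proofs**

Let $I=\{i:s_i\le l^{-1/4}\}$. W.h.p. $|I|\le l/2$. For a fixed number $\vartheta>0$ and a fixed interval $A\subset[0,B]$, Lemma 2 with $n=\sqrt l$ gives, in probability,

$$\frac1{\sqrt l}\sum_{i:\,b_i\in A}\ln\big(1+e^{-\vartheta\sqrt l\,s_i}\big)\longrightarrow\frac{\zeta\,\nu(A)}{\vartheta}. \tag{9}$$

The bits outside $I$ contribute $o(1)$, so (9) also holds with the sum restricted to $I$. Each proof below uses (9) for finitely many pairs $(\vartheta,A)$, chosen independently of the schedule.

**Proof of Theorem 2.**

(a) Put $\gamma'=(1-\varepsilon/2)\gamma$. By Lemma 5 and Proposition 1, it suffices to show that w.h.p. $\Gamma\ge\gamma'\sqrt l$.

Fix $\delta\in(0,B)$. Divide $(\delta,B]$ into $J$ intervals $(B_j,B_{j-1}]$ of length $w$, with $B_0=B$ and $B_J=\delta$. Let $\nu_j>0$ be the mass of the $j$-th interval. By (9), w.h.p. each interval contains the barrier of a bit of $I$. Let $i_j$ be the last such bit in the order of Lemma 5.

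Suppose that some sequence $(\theta_i)$ makes the maximum in (6) smaller than $\gamma'\sqrt l$. Then $\theta_{i_j}\le\gamma\sqrt l/\delta$. Let $\vartheta_j$ be the least positive multiple of $w$ with $\vartheta_j\sqrt l\ge\theta_{i_j}$. The $\vartheta_j$ are non-decreasing and at most $\gamma/\delta+w$, so they lie in a fixed finite set. The term of (6) with index $i_j$, together with (9), gives

$$B_j\vartheta_j+\zeta\sum_{j'\le j}\frac{\nu_{j'}}{\vartheta_{j'}}\le\gamma'+Bw+o(1),\qquad j=1,\dots,J.$$

Define $\theta=\vartheta_j$ on $(B_j,B_{j-1}]$ and $\theta=\vartheta_J+1$ on $[0,\delta]$. This function is non-increasing, and

$$\gamma\le\Phi(\theta)\le\gamma'+Bw+w(\gamma/\delta+w)+\delta+\zeta\nu([0,\delta])+o(1).$$

This is a contradiction if first $\delta$ and then $w$ are chosen small enough.

(b) Fix an admissible $\theta$ and $\eta>0$. We construct a schedule that w.h.p. visits $x^*$ within $\exp((\Phi(\theta)+3\eta)\sqrt l)$ steps.

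Take points $B=B_0>\dots>B_J=0$ with spacing at most $\eta/\theta(0)$. Let $I_j$ be the set of all bits with barrier in $(B_j,B_{j-1}]$, with barrier 0 included in $I_J$. Let $\nu_j$ be the mass of this interval, and put $\vartheta_j=\theta(B_j)$. Then $\vartheta_1\le\dots\le\vartheta_J$ and

$$B_{j-1}\vartheta_j+\zeta\sum_{j'\le j}\frac{\nu_{j'}}{\vartheta_{j'}}\le\Phi(\theta)+\eta. \tag{10}$$

A *stage of type $j$* runs at inverse temperature $\vartheta_j\sqrt l$ for an independent Poisson number of steps, with mean $l^2\exp(B_{j-1}\vartheta_j\sqrt l)$. Put

$$N_j=\big\lceil\exp\big((\zeta\nu_j/\vartheta_j+\eta/J)\sqrt l\big)\big\rceil .$$

Procedure $j$ repeats the following $N_j$ times: run a stage of type $j$, then run procedure $j+1$. Procedure $J+1$ makes no steps and is called a *checkpoint*. We run procedure 1. Its $N=N_1\cdots N_J$ checkpoints are indexed by the $J$ loop counters. By (10) and Markov's inequality, w.h.p. it ends within the required number of steps.

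Because the stage lengths are Poisson, we may view the steps as occurring at rate $l$ in continuous time. The bits are then independent two-state chains, and bit $i$ is refreshed at rate at least $e^{-\beta b_i}$. A stage of type $j$ fails to refresh a given bit of $I_j\cup\dots\cup I_J$ with probability at most $e^{-l}$. There are $e^{O(\sqrt l)}$ stages, so w.h.p. no such failure occurs. We condition on $F$ and on refresh times with no failure.

Give each refresh an independent uniform variable on $[0,1]$. A refresh of bit $i$ at inverse temperature $\beta$ sets it to $x_i^*$ when this variable is at most $1-q(\beta s_i)$. For $i\in I_j$, call the refresh *good* if the variable is at most

$$p_i:=1-q(\vartheta_j\sqrt l\,s_i).$$

At a checkpoint, a bit of $I_j$ was last refreshed during or after the latest stage of type $j$. All stages since then have larger type, so that refresh had $\beta\ge\vartheta_j\sqrt l$. Hence the state is $x^*$ at any checkpoint where the last refresh of every bit is good.

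Let $G$ be the number of such checkpoints and put $p=\prod_ip_i$, so that $\mathbb EG=Np$. For $0\le j\le J$, at most $N^2/(N_1\cdots N_j)$ ordered pairs of checkpoints have a common initial segment of exactly $j$ counters. Every bit outside $I_1\cup\dots\cup I_j$ is refreshed between the two members of such a pair. Therefore

$$\mathbb EG^2\le N^2p^2\sum_{j=0}^J\ \prod_{j'\le j}\Big(\frac1{N_{j'}}\prod_{i\in I_{j'}}\frac1{p_i}\Big).$$

By (9), w.h.p. each factor in parentheses is at most $e^{-\eta\sqrt l/(2J)}$. Thus $\mathbb EG^2\le(1+o(1))(\mathbb EG)^2$, and $G>0$ w.h.p.

The stage lengths are independent of $F$. By averaging, some deterministic choice of them has at least the same overall probability of visiting $x^*$ in time. Choosing $\Phi(\theta)$ close to $\gamma$ and $\eta$ small proves (b). ■

**Proof of Theorem 3.** For constant $\theta$, the preceding construction uses one temperature. This gives the upper bound.

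For the lower bound, put $\gamma'=(1-\varepsilon)\gamma_0$ and $T=e^{\gamma'\sqrt l}$. Choose $\bar\vartheta$ with $\gamma'<B\bar\vartheta<\gamma_0$. Then choose an integer $J$ such that $w=\bar\vartheta/J$ satisfies $Bw<\gamma_0-\gamma'$.

For $1\le j\le J$, let phase $j$ consist of the times $k\le T$ with $(j-1)w<\beta_k/\sqrt l\le jw$. Time 0 is put in phase 1, and the remaining times up to $T$ form a final phase. By monotonicity, the phases are consecutive intervals. Fix a point $x$ and use the refresh representation on $I$.

Consider phase $j$ and put $\vartheta=jw$. By the definition of $\gamma_0$, there is $b\in[0,B]$ such that

$$b\vartheta+S\ge\gamma_0,\qquad\text{where }S=\zeta\nu([b,B])/\vartheta .$$

In particular, $S\ge\gamma_0-B\bar\vartheta>0$. Look at the bits of $I$ with barrier at least $b$. Given the $R_m$, at any time of the phase they agree with $x$ with probability at most $e^{-(S-o(1))\sqrt l}$, by (R1) and (9).

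We need only examine the first time of the phase and the times at which one of these bits is refreshed. By (R2), the probability of visiting $x$ in the phase is at most

$$\big(1+Te^{-(\vartheta-w)b\sqrt l}\big)\,e^{-(S-o(1))\sqrt l}=e^{-\Omega(\sqrt l)}.$$

For the final phase, choose $b<B$ with $b\bar\vartheta>\gamma'$. By (R2), some bit of $I$ with barrier at least $b$ is refreshed in this phase with probability at most $Te^{-b\bar\vartheta\sqrt l}=e^{-\Omega(\sqrt l)}$. Otherwise these bits keep the values they had just before the phase. Those values agree with $x$ with probability $e^{-\Omega(\sqrt l)}$, by (R1), (9) and $\nu([b,B])>0$.

Summing over the phases and over $x\in\mathcal P^*$, with Proposition 1, completes the proof. ■

### 5.3 Evaluation of the Constants

For $d=2$ we have $B=1$, and $\nu$ has density $g(b)=4\varphi(b)\varphi(-b)$.

**Proposition 3:** For every $d\ge2$ we have $\gamma\ge\sqrt{2\zeta\mu_1}$. If $d=2$ and $g$ is non-increasing, then

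$$\gamma=\sqrt{2\zeta\mu_1},\qquad\gamma_0=\sqrt{\zeta\mu_0},$$

and $\gamma<\gamma_0$ unless $g$ is constant.

*Proof.* Given $\theta$, put $S(b)=\zeta\int_b^Bd\nu/\theta$ and $\Phi=\Phi(\theta)$. The function $S$ is continuous, and $b\theta(b)\le\Phi-S(b)$. Hence

$$\zeta\mu_1=\int_0^Bb\,\theta(b)\,(-dS(b))\le\Phi S(0)-\tfrac12S(0)^2\le\tfrac12\Phi^2 .$$

Now let $d=2$ with $g$ non-increasing. Define $\theta(b)^2=2\zeta\int_0^1u\,g(bu)\,du$. This function is positive and non-increasing. Since $(b\theta(b))^2=2\zeta\int_0^bu\,g(u)\,du$, we have $(b\theta)'=\zeta g/\theta$. So $b\theta(b)+S(b)$ is constant and equals $\theta(1)=\sqrt{2\zeta\mu_1}$.

For a constant $\vartheta$, the function $b\vartheta+\zeta\nu([b,1])/\vartheta$ is convex in $b$. Its maximum is therefore $\max(\vartheta,\zeta\mu_0/\vartheta)$, which gives $\gamma_0$. Finally, $\mu_0-2\mu_1=\int_0^1(1-2b)g(b)\,db$ is positive unless $g$ is constant. ■

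**Corollary 1:** Let $d=2$. If the coefficients are uniform on $[-1,1]$, then

$$\kappa=\frac{\pi^2}{6\sqrt3},\qquad\gamma=\gamma_0=\frac{\pi}{\sqrt{12}} .$$

If they are standard normal conditioned to lie in $[-1,1]$, then $\gamma<\gamma_0$.

*Proof.* In the first case $g=1$. In the second, $g$ is strictly decreasing. ■

## 6 Conclusions and Future Work

We have determined how far the SA convergence theorem of [15] can be made quantitative on random linear problems with one-bit moves. That theorem treats the sum and product rules alike, but the first needs $O(l\ln l)$ steps, while the second needs $\exp(\Theta(l/\ln l))$ under the best problem-independent schedule.

Elitism is not needed for the asymptotic convergence of SA. Here, however, storing the visited point of least objective sum reduces the optimal time to $\exp(\Theta(\sqrt l))$. Once this is done, monotone cooling has the same leading exponent as the best constant temperature, whereas repeated reheating can save a factor $\exp(\Theta(\sqrt l))$.

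Our lower bounds do not cover temperatures chosen in response to the trajectory, or elite sets that feed points back into the search. It would be interesting to know whether either allows polynomial time on these problems. We also leave open whether a schedule tuned to $F$ can lower the constant $\kappa$.
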